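\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ox}{\overline{x}}
\newcommand{\bp}{\mathbf{p}}

\title{A short proof of the consistency of nested convex PCA}
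\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex PCA fits low dimensional convex sets to data lying in a convex state space. Campbell and Wong proved that, in finite dimensions, its nested principal components are consistent under weak convergence of the data distribution. We give a short and elementary proof of this theorem, including its $\Gamma$-convergence statement. One explicit construction replaces the projection operators, the convex hull lemma and the intersection theorem of the original argument, and it covers global convex PCA as well. We also deduce their continuity and differentiability theorems from a closed formula for the objective function, without a maximum theorem or an envelope theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the consistency of \emph{convex principal component analysis} (CPCA), a method due to \citet{BGKL17}. In its nested form, each component is the best fitting convex subset of the state space $X$ that contains the previous component and obeys a bound on its dimension. Definitions are given in Section~\ref{sec:CPCA}. The difficulty in proving consistency is that the constraint moves with the data. If the previous components $D_n$ converge to $D$, then each competitor $C\supset D$ must be approximated by competitors $C_n\supset D_n$ that stay in $X$ and gain no dimension.

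Our construction is as follows. Choose as few points of $C$ as are needed to span its affine hull together with $D$, call this set $F$, and \emph{keep it fixed}. Then take
\begin{equation}\label{eqn:idea}
C_n=X\cap\aff(D_n\cup F)\cap\{z:\dd(z,C)\le\epsilon_n\}
\end{equation}
for a suitable $\epsilon_n\to0$. The constraints can be read off from this formula. Convergence holds because a small perturbation of an interior point of $X$ remains in $X$.

\subsection{Main contributions and organization of the paper}

Our main contribution is a simpler proof of the consistency of nested CPCA, which is Theorem~3.3 of \citet{CW22} and which we regard as the main theorem of that paper. The original proof moves $C$ by linear maps built from orthogonal projections. It shows that these maps converge by extracting convergent orthonormal bases, and then that the images of $C$ converge. It restores the nesting with a continuity lemma for convex hulls. Finally it returns to $X$ using a non-separation lemma and a theorem on limits of intersections \citep[Theorem~1.8.10]{S14}. Lemma~\ref{lem:key}, which verifies \eqref{eqn:idea} from the definitions, replaces all of these steps. The only result we quote for consistency is that the nonempty closed subsets of a compact set form a compact space in the Hausdorff metric.

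We also reprove the other finite dimensional theorems of that paper. Global consistency (their Theorem~3.2) is the case where $D$ is a point. Continuity and differentiability of the objective (their Theorems~3.7 and~3.8) were obtained there from Berge's maximum theorem, four lemmas on the feasible correspondence, and the envelope theorem of \citet{MW21}. Here they follow from formula \eqref{eqn:closed.form}. We do not revisit their approximation of infinite dimensional spaces or their algorithms.

Section~\ref{sec:CPCA} fixes the notation, Section~\ref{sec:finite} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the Appendix.

\subsection{Related literature}

The approach to consistency of CPCA through $\Gamma$-convergence comes from \citet{BGKL17}. \citet{CW22} found a gap in Lemma~6.1 of that work, repaired it for interior reference points in finite dimensions, and treated the nested problem. Theirs is the only earlier proof of the nested theorem that we know. We keep their induction over the components and their argument that an optimal component has full dimension. For the objective function, we borrow the clipped projection from their algorithm and their use of the implicit function theorem at a binding constraint.

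Passing from convergence of feasible sets to convergence of minimizers is standard \citep{DM93}. For statistical results on nested or data dependent constraints, see \citet{HE18}, \citet{PJ23} and \citet{HNR26}. The general theorem of Park and Jung assumes convergence of the feasible sets, which is the point to be proved here. Approximating interior points first and concluding by density is a classical device for intersections of convex sets; see \citet{M69}, and \citet{MB81} for related finite dimensional results. The Minkowski gauge is classical too \citep{R70}.

\section{Convex PCA}\label{sec:CPCA}

Throughout, $H$ is a finite dimensional real Hilbert space and $X\subset H$ is nonempty, closed and convex. Except in Section~\ref{sec:analytic} and its proofs, $X$ is compact. We write $\dd(x,A)$ for the distance from $x$ to $A$, $\aff A$ for the affine hull of $A$, and $\dim A$ for the dimension of that hull. The set $\mathcal P(X)$ of Borel probability measures on $X$ carries the weak topology.

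The space $CL(X)$ of nonempty closed subsets of $X$ is compact under the Hausdorff metric $\hh$ \citep[Section~1.8]{S14}, and limits of sets refer to this metric. For $D\in CL(X)$ and $j\ge0$, put
\[
\fC_j(D)=\{C\in CL(X): C\text{ is convex},\ \dim C\le j,\ C\supset D\}.
\]
Thus $\fC_j(\{\ox\})$ is the family denoted by $CC_{\ox,j}(X)$ in \citet{CW22}.

\begin{definition}[Convex PCA]
Fix $\ox\in X$, $\mu\in\mathcal P(X)$ and $k\geq 1$, and let
\[
J(C;\mu)=\int_X\dd(x,C)^2\,\mathrm d\mu(x).
\]
\begin{itemize}
\item[(i)] A global component is a minimizer of $J(\cdot;\mu)$ over $\fC_k(\{\ox\})$.
\item[(ii)] A sequence of nested components for $(\ox,\mu)$ is a sequence $C_0,\dots,C_k$ in which $C_0=\{\ox\}$ and $C_j$ minimizes $J(\cdot;\mu)$ over $\fC_j(C_{j-1})$ for $1\le j\le k$.
\end{itemize}
\end{definition}

The following routine facts \citep[cf.][Section~3]{BGKL17} show in particular that $J(\cdot;\mu)$ attains its minimum on every nonempty $\fC_j(D)$.

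\begin{lemma}\label{lem:routine}
Let $C_n\to C$ and $D_n\to D$ in $CL(X)$, and let $\mu_n\to\mu$ in $\mathcal P(X)$.
\begin{itemize}
\item[(i)] If $C_n\in\fC_j(D_n)$ for all $n$, then $C\in\fC_j(D)$.
\item[(ii)] $J(C_n;\mu_n)\to J(C;\mu)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:routine}.
\end{proof}

\section{Finite dimensional CPCA}\label{sec:finite}

Section~\ref{sec:consistency} concerns the dependence of the components on the data. Section~\ref{sec:analytic} concerns the dependence of the objective on a direction.

\subsection{Consistency in measure}\label{sec:consistency}

For $\fC\subset CL(X)$, let $\chi_\fC$ equal $0$ on $\fC$ and $+\infty$ elsewhere. Functions $f_n$ on $CL(X)$ are said to \emph{$\Gamma$-converge} to $f$ if $\liminf f_n(C_n)\ge f(C)$ whenever $C_n\to C$, and if each $C$ has a \emph{recovery sequence}, that is, $C_n\to C$ with $f_n(C_n)\to f(C)$. The next definition gathers the three conclusions that \citet{CW22} establish for each problem.

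\begin{definition}[Consistency]\label{def:consistent}
The problems $(\fC_n,\mu_n)$ are consistent for $(\fC,\mu)$ if:
\begin{itemize}
\item[(a)] $\chi_{\fC_n}$ $\Gamma$-converges to $\chi_\fC$;
\item[(b)] $\inf_{\fC_n}J(\cdot;\mu_n)\to\inf_{\fC}J(\cdot;\mu)$;
\item[(c)] whenever $C_n^*$ minimizes $J(\cdot;\mu_n)$ over $\fC_n$ for each $n$, every accumulation point of $(C_n^*)$ minimizes $J(\cdot;\mu)$ over $\fC$.
\end{itemize}
\end{definition}

Both forms of CPCA reduce to one statement. It is proved, together with the two theorems after it, in Appendix~\ref{app:finite}.

\begin{proposition}[One step]\label{prop:step}
Let $D_n\to D$ be convex sets in $CL(X)$ with $\dim D_n\le\dim D\le j$ and $D\cap\intt X\ne\emptyset$. If $\mu_n\to\mu$ in $\mathcal P(X)$, then the problems $(\fC_j(D_n),\mu_n)$ are consistent for $(\fC_j(D),\mu)$.
\end{proposition}

\begin{theorem}[Consistency of global CPCA]\label{thm:global}
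Let $\ox_n\in X$ converge to $\ox\in\intt X$, let $\mu_n\to\mu$ in $\mathcal P(X)$, and let $k\ge1$. Then the problems $(\fC_k(\{\ox_n\}),\mu_n)$ are consistent for $(\fC_k(\{\ox\}),\mu)$.
\end{theorem}

\begin{theorem}[Consistency of nested CPCA]\label{thm:nested}
In the setting of Theorem~\ref{thm:global}, assume that $\dim\supp\mu\ge k$. For each $n$, let $C_{n,0},\dots,C_{n,k}$ be a sequence of nested components for $(\ox_n,\mu_n)$. Then, along a subsequence:
\begin{itemize}
\item[(i)] $C_{n,j}$ converges to some $C_j\in\fC_j(\{\ox\})$ for $0\le j\le k$;
\item[(ii)] $C_0\subset\dots\subset C_k$ is a sequence of nested components for $(\ox,\mu)$;
\item[(iii)] the problems $(\fC_j(C_{n,j-1}),\mu_n)$ are consistent for $(\fC_j(C_{j-1}),\mu)$ for $1\le j\le k$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:boundary}
The hypothesis $\ox\in\intt X$ cannot be dropped. We use the textbook convex body whose set of extreme points is not closed \citep[Section~18]{R70}. Let $S\subset\mathbb R^3$ be a circle passing through $0$ in the plane $e_3^\perp$, and let $X=\conv(S\cup\{e_3,-e_3\})$. Take $k=1$, $\mu_n=\mu=\frac12(\delta_{e_3}+\delta_{-e_3})$, and points $\ox_n\in S\setminus\{0\}$ tending to $\ox=0$. Each $\ox_n$ is extreme in $X$, so it is an endpoint of every segment in $X$ that contains it. Such a segment lies in a closed half-space bounded by $e_3^\perp$, and hence has $J\ge\frac12$. The limit problem has value $0$, attained at $[-e_3,e_3]$. In particular this segment has no recovery sequence, so the $\Gamma$-convergence in Lemma~6.1 of \citet{BGKL17} can fail at a boundary point.
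\end{example}

\subsection{Analytical properties for nested CPCA}\label{sec:analytic}

We turn to the objective that the algorithm of \citet{CW22} minimizes. Here $X$ may be unbounded, and the assumptions are those of their Condition~3.6.

\begin{condition}\label{cond}
We have $X=\{x\in H:g_1(x)\le0,\dots,g_m(x)\le0\}$, where each $g_j:H\to\mathbb R$ is convex, is of class $C^1$, and satisfies $g_j(\ox)<0$. The data are points $x_1,\dots,x_N\in X$.
\end{condition}

For $\bp\ne0$, put
\[
L(\bp)=X\cap(\ox+\spn\{\bp\}),\qquad V(\bp)=\frac1N\sum_{i=1}^N\dd(x_i,L(\bp))^2.
\]

\begin{theorem}[Continuity]\label{thm:cont}
Assume Condition~\ref{cond}. Each $x_i$ has a unique nearest point $z_i^*(\bp)=\ox+a_i^*(\bp)\bp$ in $L(\bp)$. The maps $z_i^*$, $a_i^*$ and $V$ are locally Lipschitz, hence continuous, on $H\setminus\{0\}$.
\end{theorem}

\begin{theorem}[Differentiability]\label{thm:diff}
Assume Condition~\ref{cond} and let $\bp\ne0$. Then $V$ has a one-sided derivative at $\bp$ in every direction. If, for each $i$, at most one $g_j$ vanishes at $z_i^*(\bp)$, then $V$ is differentiable at $\bp$.
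\end{theorem}

The proofs are in Appendix~\ref{app:analytic}. Locally Lipschitz functions are differentiable almost everywhere (Rademacher's theorem), so $V$ has this property with no assumption on how the constraint surfaces intersect.

\section{Conclusion and discussion}\label{sec:conclusion}

Consistency of finite dimensional CPCA, global or nested, comes down to the construction \eqref{eqn:idea}, and regularity of $V$ comes down to that of a gauge. We close with two comments on the hypotheses.
\begin{itemize}
\item[(i)] The assumption $\dim\supp\mu\ge k$ is not needed for parts (i) and (ii) of Theorem~\ref{thm:nested}; see Remark~\ref{rmk:variants}.
\item[(ii)] Our argument relies on an interior point, which a compact set in an infinite dimensional space does not have. It therefore does not settle the infinite dimensional question raised by \citet{CW22}. By Example~\ref{ex:boundary}, a result in that setting will need some further hypothesis on $X$ or on the reference points.
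\end{itemize}

\appendix
\section*{Appendix}

\section{Proofs}

\subsection{Proofs from Section \ref{sec:CPCA}}\label{app:routine}

\begin{proof}[Proof of Lemma~\ref{lem:routine}]
We have $|\dd(x,C_n)-\dd(x,C)|\le\hh(C_n,C)$ for all $x$. Hence $C$ consists exactly of the limits of sequences $x_n\in C_n$, and likewise for $D$. So convexity and the inclusion $D_n\subset C_n$ pass to the limit. If $C$ contained $j+2$ affinely independent points, so would $C_n$ for large $n$, since affine independence is an open condition. This proves (i). For (ii), the functions $\dd(\cdot,C_n)^2$ converge uniformly on $X$ to the continuous function $\dd(\cdot,C)^2$, and $\mu_n\to\mu$ weakly.
\end{proof}

\subsection{Proofs from Section \ref{sec:finite}}\label{app:finite}

\subsubsection{Proof of Proposition \ref{prop:step}}

\begin{lemma}[Approximation]\label{lem:key}
Let $D_n$ and $D$ be as in Proposition~\ref{prop:step}. Every $C\in\fC_j(D)$ is the limit of sets $C_n\in\fC_j(D_n)$.
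\end{lemma}

\begin{proof}
Choose a set $F$ of $\dim C-\dim D$ points of $C$ with $\aff(D\cup F)=\aff C$, and let
\[
S_n=X\cap\aff(D_n\cup F).
\]
This set is compact and convex, contains $D_n$, and has dimension at most $\dim D_n+|F|\le j$.

Let $y\in C\cap\intt X$, and write $y$ as an affine combination of finitely many points of $D\cup F$. Keep the coefficients and the points of $F$, and replace each point of $D$ by its nearest point in $D_n$. This gives $y_n\in\aff(D_n\cup F)$ with $y_n\to y$. As $y$ is interior, $y_n\in X$ for large $n$. Hence $\dd(y,S_n)\to0$.

Such points $y$ are dense in $C$: for $c\in C$ and $w\in D\cap\intt X$, they include $(1-t)c+tw$ for all $0<t\le1$. So, for any $\delta>0$, finitely many $\delta$-balls centered at such points cover the compact set $C$, and $\limsup_n\max_{c\in C}\dd(c,S_n)\le\delta$. Therefore
\[
\epsilon_n:=\hh(D_n,D)+\max_{c\in C}\dd(c,S_n)\longrightarrow0.
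\]

Let $C_n=\{z\in S_n:\dd(z,C)\le\epsilon_n\}$, a compact convex subset of $S_n$. It contains $D_n$, because $\dd(z,C)\le\dd(z,D)\le\epsilon_n$ for $z\in D_n$. Thus $C_n\in\fC_j(D_n)$. Each $c\in C$ is within $\epsilon_n$ of a point of $S_n$, and that point belongs to $C_n$ by definition. Hence $\hh(C_n,C)\le\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
If $C_n\to C\notin\fC_j(D)$, then $C_n\notin\fC_j(D_n)$ for large $n$, by Lemma~\ref{lem:routine}(i) applied to subsequences. This gives the $\liminf$ inequality, and shows that constant sequences are recovery sequences outside $\fC_j(D)$. Lemma~\ref{lem:key} gives recovery sequences inside $\fC_j(D)$. So (a) of Definition~\ref{def:consistent} holds.

Let $C_n^*$ minimize $J(\cdot;\mu_n)$ over $\fC_j(D_n)$, which is nonempty since it has $D_n$ as a member. Suppose $C_n^*\to C^*$ along a subsequence, so that $C^*\in\fC_j(D)$. Given $C\in\fC_j(D)$, take $C_n$ from Lemma~\ref{lem:key}. Along the subsequence, Lemma~\ref{lem:routine}(ii) yields
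\[
J(C^*;\mu)=\lim J(C_n^*;\mu_n)\le\lim J(C_n;\mu_n)=J(C;\mu).
\]
This proves (c), and proves (b) along the subsequence. Every subsequence of $(C_n^*)$ has a convergent subsequence, so (b) holds for the whole sequence.
\end{proof}

\subsubsection{Proofs of Theorems \ref{thm:global} and \ref{thm:nested}}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Proposition~\ref{prop:step} with $D_n=\{\ox_n\}$, $D=\{\ox\}$ and $j=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
By compactness, pass to a subsequence along which $C_{n,j}\to C_j$ for all $j\le k$. Then $C_0=\{\ox\}$, and $C_j\in\fC_j(C_{j-1})$ for $j\geq1$ by Lemma~\ref{lem:routine}(i). This proves (i).

Let $1\le j\le k$ and suppose that $\dim C_{j-1}=j-1$, as is true for $j=1$. Since $\dim C_{n,j-1}\le j-1$ and $\ox\in C_{j-1}\cap\intt X$, Proposition~\ref{prop:step} applies to $D_n=C_{n,j-1}$ and $D=C_{j-1}$. It gives (iii) for this $j$ and shows that $C_j$ minimizes $J(\cdot;\mu)$ over $\fC_j(C_{j-1})$.

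To complete the induction we check that $\dim C_j=j$. Otherwise $\dim C_j<j\le\dim\supp\mu$, so there is a point $x\in\supp\mu\setminus C_j$, and $C'=\conv(C_j\cup\{x\})$ belongs to $\fC_j(C_{j-1})$. The continuous function $\dd(\cdot,C_j)^2-\dd(\cdot,C')^2$ is nonnegative, and positive at $x\in\supp\mu$. Hence $J(C';\mu)<J(C_j;\mu)$, a contradiction.
\end{proof}

\begin{remark}\label{rmk:variants}
(i) Without the assumption on $\supp\mu$, the induction can stop only at a minimizer $C_j$ containing $\supp\mu$. All later $C_\ell$ then have $J(C_\ell;\mu)=0$, so they are minimizers too.

(ii) The wording of Theorem~3.3 in \citet{CW22} also allows a looser reading, in which each member of the increasing sequence $(C_{n,j})_j$ is the $j$-th term of its own sequence of nested components, and likewise for the limits. This case is covered as well. Apply Theorem~\ref{thm:nested} to these $k$ sequences along a common subsequence. Each limit $C_j$ is a $j$-th nested component of dimension $j$, the inclusions pass to the limit, and Proposition~\ref{prop:step} gives part (iii).
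\end{remark}

\subsubsection{Proofs of Theorems \ref{thm:cont} and \ref{thm:diff}}\label{app:analytic}

Translate so that $\ox=0$. Then $X$ contains a ball of some radius $r>0$ about $0$. Its gauge
\[
\gamma(v)=\inf\{t>0:v/t\in X\}
\]
is positively homogeneous and subadditive, with $0\le\gamma(v)\le\|v\|/r$ and $X=\{\gamma\le1\}$. In particular $\gamma$ is convex and Lipschitz. Let $\phi(t)=(1-1/\max\{1,t\})^2$. This function is $C^1$ on $\mathbb R$, vanishes for $t\le1$, and is at most $(t-1)^2$ for $t\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $q_i=q_i(\bp)=\langle x_i,\bp\rangle\bp/\|\bp\|^2$, a smooth function of $\bp\ne0$. For $z\in L(\bp)$ we have $\|x_i-z\|^2=\|x_i-q_i\|^2+\|q_i-z\|^2$. The set $L(\bp)$ is a closed interval containing $0$ in the line $\spn\{\bp\}$. So its unique point nearest to $q_i$, and hence to $x_i$, is the last point of the segment from $0$ to $q_i$ that lies in $X$. That is,
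\begin{equation}\label{eqn:closed.form}
z_i^*(\bp)=\frac{q_i}{\max\{1,\gamma(q_i)\}},\qquad
V(\bp)=\frac1N\sum_{i=1}^N\Big(\|x_i-q_i\|^2+\|q_i\|^2\,\phi(\gamma(q_i))\Big).
\end{equation}
Both expressions are locally Lipschitz in $\bp\ne0$, and so is $a_i^*=\langle z_i^*,\bp\rangle/\|\bp\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Fix $i$ and put $q=q_i(\bp)$. Given a direction $\hat\bp$, we have $q_i(\bp+t\hat\bp)=q+tw+o(t)$ for some $w\in H$. As $\gamma$ is Lipschitz, $\gamma(q_i(\bp+t\hat\bp))=\gamma(q+tw)+o(t)$. The finite convex function $t\mapsto\gamma(q+tw)$ has a right derivative at $0$. All other operations in the formula for $V$ are $C^1$, so the first assertion follows.

For the second, it suffices by \eqref{eqn:closed.form} to show that $\phi\circ\gamma$ is differentiable at $q$. If $\gamma(q)\le1$, then $\gamma(q+v)\le1+\|v\|/r$. Hence $0\le\phi(\gamma(q+v))\le\|v\|^2/r^2$ for all $v$, and the derivative is zero.

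If $\gamma(q)>1$, then $z=z_i^*(\bp)=q/\gamma(q)$ is a boundary point of $X$. By hypothesis, exactly one constraint function $g$ vanishes there. Convexity gives $\langle\nabla g(z),z\rangle\ge g(z)-g(0)>0$, so the derivative of $g(q/\tau)$ in $\tau$ is nonzero at $\tau=\gamma(q)$. The implicit function theorem provides a positive $C^1$ function $\tau(v)$ near $q$ with $\tau(q)=\gamma(q)$ and $g(v/\tau(v))=0$. For $v$ near $q$ the other constraints remain strict at $v/\tau(v)$, so this point lies in $X$. Since $g$ is convex and $g(0)<0$, it is positive farther along the same ray. Hence $\gamma=\tau$ near $q$, and $\phi\circ\gamma$ is differentiable at $q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bigot et~al.(2017)]{BGKL17}
Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 1--26. arXiv:1307.7721.

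\bibitem[Campbell and Wong(2022)]{CW22}
Campbell, S. and Wong, T.-K.~L. (2022). Efficient convex PCA with applications to Wasserstein GPCA and ranked data. arXiv:2211.02990. Numbering refers to the version of September 2024.

\bibitem[Dal~Maso(1993)]{DM93}
Dal Maso, G. (1993). \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser.

\bibitem[Hallin et~al.(2026)]{HNR26}
Hallin, M., Nordhausen, K. and Radojicic, U. (2026). Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158.

\bibitem[Huckemann and Eltzner(2018)]{HE18}
Huckemann, S.~F. and Eltzner, B. (2018). Backward nested descriptors asymptotics with inference on stem cell differentiation. \emph{Ann. Statist.} 46. arXiv:1609.00814.

\bibitem[Marimon and Werner(2021)]{MW21}
Marimon, R. and Werner, J. (2021). The envelope theorem, Euler and Bellman equations, without differentiability. \emph{J. Econom. Theory} 196, 105309.

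\bibitem[McLinden and Bergstrom(1981)]{MB81}
McLinden, L. and Bergstrom, R.~C. (1981). Preservation of convergence of convex sets and functions in finite dimensions. \emph{Trans. Amer. Math. Soc.} 268, 127--142.

\bibitem[Mosco(1969)]{M69}
Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. \emph{Adv. Math.} 3, 510--585.

\bibitem[Park and Jung(2023)]{PJ23}
Park, J. and Jung, S. (2023). Generalized Fr\'echet means with random minimizing domains and its strong consistency. arXiv:2311.10958.

\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Schneider(2014)]{S14}
Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press.

\end{thebibliography}

\end{document}
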